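# A Short Proof of the High-probability Swap-regret Bound for Unknown Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Liu and Pan modeled end-to-end congestion control as an unknown general-sum game with bandit feedback and proposed the LUC algorithm. Their main theorem bounds the swap regret of a flow with $C_n$ actions over $T$ rounds by $O(C_n\sqrt{T\log(C_n/\delta)})$ with probability at least $1-\delta$. We give a short, self-contained proof with the same parameters and the explicit bound $7C_n\sqrt{T\ln(2C_n/\delta)}$. The key is a one-line inequality: because of uniform exploration, each meta-distribution dominates the exponential weights of the *next* round, up to a factor $1-\lambda$. This removes the second-order analysis of the weights, and one exponential-moment estimate completes the proof. We also show that the reward estimator must be read as in the original appendix, because the displayed definition has a misplaced parenthesis under which the bound fails.**

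## I. Introduction

Flows that share a network compete for bandwidth, and each sees only the outcome of its own decisions. Huang, Liu and Pan [1] described this competition as a repeated unknown game and designed an algorithm for it, *Learning for Unknown games for Congestion Control (LUC)*. Their main result [1, Theorem 1] is a high-probability bound on the swap regret of the actions actually played. Convergence to correlated equilibria follows from it.

The proof in [1] splits the regret into three groups of terms and uses two separate concentration arguments. Much of its length goes into the second-order term of the exponential weights. That term is a random sum of importance-weighted estimates, so it has to be bounded by the largest cumulative estimate and then absorbed. We show that it need not appear at all.

The contributions of this paper are the following:

- We prove the theorem of [1] at full strength: with its parameters, for the realized regret, for all swap functions at once, and against adaptive opponents. The tools are $1+z\le e^z$, $e^z\le 1+z+z^2$ for $z\le1$, Markov's inequality, and one union bound.
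- We settle a discrepancy between the estimator displayed in [1, Eq. (6)] and the one analyzed in the appendix of [1]. The theorem holds for the latter and fails for the former.

Sec. II discusses related works. Secs. III and IV recall the model and the algorithm. Sec. V presents the results, and Sec. VI concludes. The complete proof of the regret bound is in the Appendix.

## II. Related Works

We review the known swap-regret bounds first, and then the techniques on which our proof builds. No result mentioned here is used as a black box.

**Swap Regret with Bandit Feedback:** Blum and Mansour [2] introduced the reduction behind LUC, which runs one learner per action and plays a stationary distribution. They obtained a bandit bound in expectation, later improved by Ito [3]. High-probability bounds for other algorithms were proved by Jin et al. [4, Appendix G], Song et al. [5, Appendix G], and Huang and Pan [6], building on implicit exploration [7]. The usual analysis of implicit exploration leaves a random second-order term and a random bias in the learner's own estimated loss. Both must be controlled in addition to the comparator's estimate. In our proof, only the comparator's estimate needs concentration.

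**Exponential Weights with Uniform Exploration:** Combining an optimistic estimate with uniform exploration is the Exp3.P design of Auer et al. [8]. The proof in [1] parallels the analysis of Exp3.P by Bubeck and Cesa-Bianchi [9, Ch. 3]. The closest precedent for our first step is due to Audibert and Bubeck [10], who showed for external regret that enough uniform exploration absorbs the second-order term. We reach a conclusion of the same kind from a coordinatewise inequality, without a second-order expansion or a bound on the range of the estimates. Comparing with the next round's weights is the be-the-leader idea; see Kalai and Vempala [11].

**Concentration of the Estimates:** Our second step adapts the exponential-moment calculation of [9, Lemma 3.1] from a single action to a whole swap function. It compares the estimates directly with the realized swapped utilities. Huang and Pan [6, Lemma 5.1] made such a comparison for implicit exploration.

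## III. Model and Problem Formulation

### A. Unknown General-sum Game Model with Bandit Feedback

There are $N$ flows, and flow $n$ has an action set $W_n$ of size $C_n$. In round $t=1,\dots,T$, the flows draw their actions independently given the past, forming a profile $\mathbb W^t=(w_n^t;\mathbb W_{-n}^t)$. Flow $n$ observes only its utility $u_n(\mathbb W^t)\in[0,1]$.

We fix a flow and drop its subscript, writing $W$, $C$ and $w^t$. Let $x_w^t:=u_n(w;\mathbb W_{-n}^t)$, and let $P^t=[p_w^t]_{w\in W}$ be the distribution from which the flow draws $w^t$. Denote by $\mathbf E_t$ the expectation given all earlier rounds and the current vector $x^t$. We use only one property of the game: under this conditioning, $w^t$ still has distribution $P^t$. The analysis therefore covers any non-oblivious adversary choosing $x^t\in[0,1]^W$.

### B. Problem Formulation

For a swap function $F:W\to W$, define

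$$
G:=\sum_{t=1}^T x^t_{w^t},\qquad G_F:=\sum_{t=1}^T x^t_{F(w^t)},\qquad R^{\mathrm{swa}}(T):=\max_F G_F-G. \tag{1}
$$

The maximum is over all $C^C$ swap functions, so a bound on $R^{\mathrm{swa}}(T)$ also holds for every smaller family.

**Definition 1.** *A distribution $\mathbf P$ on action profiles is an $\epsilon$-correlated equilibrium if, for every flow $n$ and all $w,v\in W_n$,*

$$
\sum_{\mathbb W:\,w_n=w}\mathbf P(\mathbb W)\big(u_n(v;\mathbb W_{-n})-u_n(\mathbb W)\big)\le\epsilon .
$$

## IV. The LUC Algorithm

LUC has a learning rate $\eta$, an exploration rate $\lambda$, and a bias $\beta$. As in [1, Theorem 1], the exploration distribution is uniform. The algorithm keeps a score $\hat S^t_{w,v}$ for each pair of actions, starting from $\hat S^0_{w,v}=0$. Let $Z_w^t:=\sum_{v}\exp(\eta\hat S^t_{w,v})$.

In round $t$, the exponential weights and the meta-distribution of action $w$ are

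$$
\hat q^t_{w,v}:=\frac{\exp(\eta\hat S^{t-1}_{w,v})}{Z_w^{t-1}},\qquad q^t_{w,v}:=(1-\lambda)\hat q^t_{w,v}+\frac{\lambda}{C}. \tag{2}
$$

The flow draws $w^t$ from the stationary distribution $P^t$, whose entries are positive and satisfy

$$
p_v^t=\sum_{w}p_w^t\,q^t_{w,v}\qquad\text{for all }v\in W. \tag{3}
$$

It then sets $\hat S^t_{w,v}:=\hat S^{t-1}_{w,v}+\hat X^t_{w,v}$, where

$$
\hat X^t_{w,v}:=\frac{p_w^t\big(\mathbf 1[w^t=v]\,x_v^t+\beta\big)}{p_v^t}. \tag{4}
$$

Estimator (4) is the one analyzed in the appendix of [1]; see its terms (b) and (c). The display in [1, Eq. (6)] instead reads

$$
\frac{\mathbf 1[w^t=v]\,p_w^t\,(x_v^t+\beta)}{p_v^t}. \tag{5}
$$

Sec. V-C shows that the theorem is false with (5), so we treat that display as a misprint.

## V. Analytical Results

### A. Regret Bound

**Theorem 1.** *Let $\delta\in(0,1)$ and $L:=\ln(2C/\delta)$. Run LUC with*

$$
\beta=\sqrt{\frac LT},\qquad \eta=0.25\sqrt{\frac{\ln C}{T}},\qquad \lambda=0.5\,C\sqrt{\frac{\ln C}{T}}.
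$$

*Then $R^{\mathrm{swa}}(T)\le 7C\sqrt{TL}$ with probability at least $1-\delta$.*

This is [1, Theorem 1] with an explicit constant. The hypothesis $T\ge C^2$ made there is not needed. For $T\le C^2L$, which includes every case with $\lambda\geq1$ or $\beta>1$, the bound holds however the actions are chosen.

*Proof Sketch.* Stationarity gives $q^t_{w,v}\hat X^t_{w,v}\le2$, and the parameters satisfy $\lambda/C=2\eta$. Omitting the indices,

$$
(1-\lambda)\hat q=q-2\eta\le q(1-\eta\hat X)\le q\,e^{-\eta\hat X}.
$$

Thus $q$, which is fixed before the feedback arrives, is at least $1-\lambda$ times the updated weight $\hat q\,e^{\eta\hat X}$. A first-order telescoping sum then shows that, on every sample path, $G$ is nearly as large as the estimate $\sum_w\hat S^T_{w,F(w)}$ of $G_F$. With high probability, no such estimate falls much below its $G_F$, because the bias in (4) offsets its variance. The Appendix gives every step. □

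Table I compares this argument with the original one.

TABLE I: Steps in the Two Proofs

| Step | Proof in [1] | This proof |
|---|---|---|
| Range bound $\eta\hat X\le1$ | Needed | Not used |
| Second-order term of the weights | Bounded by the largest score, then absorbed | Does not arise |
| Passing from played actions to $P^t$ | Azuma's inequality | No separate step |
| Exponential-moment bound | For each pair of actions | For each swap function |

### B. Convergence to Correlated Equilibria

The equilibrium guarantees of [1] follow in the usual way, now with explicit constants. Let $\hat{\mathbf P}^T$ be the empirical distribution of $\mathbb W^1,\dots,\mathbb W^T$.

**Theorem 2.** *Suppose that each flow runs LUC as in Theorem 1, with $\delta/N$ in place of $\delta$. With probability at least $1-\delta$, $\hat{\mathbf P}^T$ is an $\epsilon$-correlated equilibrium for*

$$
\epsilon=\max_n 7C_n\sqrt{\frac{\ln(2C_nN/\delta)}{T}}.
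$$

*Proof.* By Theorem 1 and a union bound over the flows, with probability at least $1-\delta$ every flow has swap regret at most $\epsilon T$. For $\mathbf P=\hat{\mathbf P}^T$, the sum in Definition 1 equals $(G_F-G)/T$, where $F$ sends $w$ to $v$ and fixes all other actions. □

**Corollary 1.** *For a target accuracy $\epsilon>0$, any horizon $T\ge\max_n 49\,C_n^2\ln(2C_nN/\delta)/\epsilon^2$ suffices.*

*Proof.* Solve the expression in Theorem 2 for $T$. □

### C. Placement of the Bias

The next result only justifies our reading of the estimator. It plays no part in the proof of Theorem 1.

**Proposition 1.** *Replace (4) by (5) and keep the parameters of Theorem 1. Let $W=\{1,2\}$, $x^t=(1/2,1)$ for all $t$, and $\delta=e^{-23\sqrt T}$. For all large $T$, the swap regret equals $T/2$ with probability greater than $\delta$, although $C\sqrt{T\ln(C/\delta)}=O(T^{3/4})$.*

*Proof.* Take $T$ large enough that $\beta,\lambda<1$. Suppose that action 1 was played in every round before $t$. Then

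$$
\hat S^{t-1}_{1,2}=\hat S^{t-1}_{2,2}=0,\qquad \hat S^{t-1}_{2,1}\ge0,\qquad \hat S^{t-1}_{1,1}\ge (t-1)/2 .
$$

Hence $q^t_{2,1}\ge1/2$ and $q^t_{1,2}\le e^{-\eta(t-1)/2}+2\eta$. By (3),

$$
p_1^t=\big(1+q^t_{1,2}/q^t_{2,1}\big)^{-1}\ge\exp(-2q^t_{1,2}).
$$

Since $\sum_{t\ge1}e^{-\eta(t-1)/2}\le1+2/\eta$, action 1 is played in all $T$ rounds with probability at least

$$
\exp(-2-4/\eta-4\eta T)>\exp(-2-21\sqrt T)\ge\delta .
$$

On that event the swap regret is $T/2$. □

## VI. Conclusion

We gave a short proof of the swap-regret bound of Huang, Liu and Pan. Uniform exploration makes each meta-distribution dominate the next round's weights up to a factor $1-\lambda$, so a first-order argument suffices for the weights. The only probabilistic step is to show that no swap function is badly underestimated.

## Appendix

*Proof of Theorem 1.* The regret is zero if $C=1$, and it is at most $T\le C\sqrt{TL}$ if $T\le C^2L$. We may therefore assume that $C\ge2$ and $T>C^2L$, which gives $\beta,\lambda\in(0,1)$. Let $\hat G_F:=\sum_w\hat S^T_{w,F(w)}$. Within a round, we omit the superscript $t$ from $p,q,\hat q,x$ and $\hat X$.

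**Step 1: $G$ is nearly as large as every $\hat G_F$.** By (3), $p_wq_{w,v}\le p_v$, so $0\le q_{w,v}\hat X_{w,v}\le1+\beta\le2$. Since $\lambda/C=2\eta$,

$$
(1-\lambda)\hat q_{w,v}=q_{w,v}-2\eta\le q_{w,v}\big(1-\eta\hat X_{w,v}\big)\le q_{w,v}\,e^{-\eta\hat X_{w,v}}. \tag{6}
$$

Apply $\ln y\le y-1$, then $e^z-1\le ze^z$ (both are forms of $1+z\le e^z$), and then (6):

$$
\ln\frac{Z_w^t}{Z_w^{t-1}}
\le\sum_v\hat q_{w,v}\big(e^{\eta\hat X_{w,v}}-1\big)
\le\eta\sum_v\hat q_{w,v}\,e^{\eta\hat X_{w,v}}\hat X_{w,v}
\le\frac{\eta}{1-\lambda}\sum_v q_{w,v}\hat X_{w,v}.
$$

Sum over $t$ and $w$. On the left, $\ln(Z_w^T/Z_w^0)\ge\eta\hat S^T_{w,F(w)}-\ln C$. On the right, (3) and (4) give $\sum_{w,v}q_{w,v}\hat X_{w,v}=x_{w^t}+C\beta$. Thus, on every sample path and for every $F$,

$$
(1-\lambda)\hat G_F\le G+C\beta T+\frac{C\ln C}{\eta}. \tag{7}
$$

**Step 2: every $\hat G_F$ is nearly as large as $G_F$.** Fix $F$ and a round $t$. Let $r_v:=\sum_{w:F(w)=v}p_w\le1$, and put

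$$
U:=x_{F(w^t)},\qquad V:=\frac{r_{w^t}\,x_{w^t}}{p_{w^t}},\qquad b:=\sum_v\frac{r_v}{p_v}.
$$

By (4), $\sum_w\hat X_{w,F(w)}=V+\beta b$. Both $U$ and $V$ have conditional mean $\sum_v r_vx_v$. As $0\le U\le1$ and $V\ge0$, we have $\beta(U-V)\le1$ and

$$
\mathbf E_t\big[(U-V)^2\big]\le1+\mathbf E_t\big[V^2\big]\le1+\sum_v\frac{r_v^2}{p_v}\le1+b .
$$

The inequality $e^z\le1+z+z^2$ for $z\le1$ now gives

$$
\mathbf E_t\,e^{\beta(U-V)}\le1+\beta^2(1+b)\le e^{\beta^2(1+b)}.
$$

Since $b$ is determined by the earlier rounds, this says that

$$
\mathbf E_t\exp\Big(\beta\Big(x_{F(w^t)}-\sum_w\hat X_{w,F(w)}-\beta\Big)\Big)\le1 .
$$

Conditioning successively on $t=T,\dots,1$ yields $\mathbf E\exp\big(\beta(G_F-\hat G_F-\beta T)\big)\le1$. By Markov's inequality and a union bound over the $C^C$ swap functions, with probability at least $1-\delta$, every $F$ satisfies

$$
G_F\le\hat G_F+\beta T+\frac{\ln(C^C/\delta)}{\beta}. \tag{8}
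$$

**Combining the steps.** Multiply (8) by $1-\lambda$, apply (7), and use $\lambda G_F\le\lambda T$. With probability at least $1-\delta$,

$$
R^{\mathrm{swa}}(T)\le\lambda T+\frac{C\ln C}{\eta}+(C+1)\beta T+\frac{\ln(C^C/\delta)}{\beta}.
$$

Since $\ln C\le L$, $\ln(C^C/\delta)\le CL$ and $C\ge2$, the right-hand side is at most

$$
\big(0.5C+4C+(C+1)+C\big)\sqrt{TL}\le7C\sqrt{TL}. \qquad\square
$$
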